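# Euclidean movement minimization for fault-tolerant networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We want to move $m$ robots in the plane so that their unit disk graph becomes $k$-vertex-connected and the longest move is as short as possible. Shrinking the configuration by a homothety gives an $O(m)$-approximation. We prove that this is essentially optimal for every fixed $k\ge5$: the ratio $m^{1-\varepsilon}$ is NP-hard to achieve. For $k=2,3,4$ we prove that the ratio $m^{1/2-\varepsilon}$ is NP-hard. For $k=2$ we also give two algorithms. The first is randomized. It has ratio $O(\sqrt{m\log m})$ when the robots start a constant distance apart and $OPT\le(m\log m)^{-1/2}$. Our lower bound holds for such inputs, so for them the exponent $1/2$ is tight. The second has cost $O(OPT+\sqrt{m(OPT+1)})$ on every input. Together they give the ratio $O(m^{3/4}\sqrt{\log m})$ whenever the robots start a constant distance apart.

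**Keywords** Movement minimization · Fault tolerance · Inapproximability · Approximation algorithms

## 1 Introduction

A team of mobile robots communicates by radios of unit range. If its network is merely connected, the failure of one robot may split it. The team should therefore move to positions where any $k-1$ failures are tolerated. The time this takes is determined by the longest move.

**Definition 1** For points $q_1,\dots,q_m$ in the plane, not necessarily distinct, the unit disk graph $\mathrm{UDG}(q)$ has vertices $1,\dots,m$ and joins $i$ to $j$ when $|q_i-q_j|\le1$.

**Definition 2** In $k$-ConMax we are given rational points $p_1,\dots,p_m$ with $m>k$. A placement $q$ is *feasible* if $\mathrm{UDG}(q)$ is $k$-vertex-connected. Its *cost* is $\max_i|q_i-p_i|$. The least cost of a feasible placement is $OPT$.

**Definition 3** An input is *$\gamma$-separated* if $|p_i-p_j|\ge\gamma$ for all $i\ne j$.

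Robots of a fixed physical size give separated inputs. Throughout, $k$ and $\gamma$ are constants, and $k$-connected means $k$-vertex-connected.

### 1.1 Other works

Movement problems were introduced by Demaine et al. (2009). Berman et al. (2011) gave a constant-factor approximation for reaching connectivity when the robots move on a graph.

Anari et al. (2016) studied the plane. For $k=1$ they gave an $O(m)$-approximation by a homothety and ruled out ratios below $2-\sqrt2/2$. They also gave an FPTAS for TopolMax, in which the pairs that must end within distance 1 are prescribed. They name robustness as a reason for prescribing a topology. We ask what happens when the robust topology must also be chosen, and we use their FPTAS as a subroutine.

Moving robots to restore biconnectivity goes back to Basu and Redi (2004). Ishat-E-Rabban et al. (2020, 2024) study the objective of Definition 2 for $k=2$ and for general $k$. Their algorithms choose edges to add and then realize them by moving robots. We know of no earlier sublinear ratio and no superconstant lower bound for any $k\ge2$. If robots are added instead of moved, constant ratios are known for fixed $k$ (Bredin et al. 2010).

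Our proofs treat edges as cables under tension, as in the theory of tensegrities (Connelly 1982). Lemma 2 is a discrete relative of the compensated integrability inequality of Serre (2018). Its proof adapts the interaction functional of Bony (1987).

### 1.2 Our results

In Sect. 2 we prove the following for every $\varepsilon>0$.

- For each $k\ge5$, approximating $k$-ConMax within $m^{1-\varepsilon}$ is NP-hard (Theorem 1). The homothety algorithm thus has the best possible exponent unless $\mathcal P=\mathcal{NP}$.
- For $k=2,3,4$, approximating within $m^{1/2-\varepsilon}$ is NP-hard (Theorems 2 and 3). For $k=2$ this holds even for 1-separated inputs with $OPT\le1/m$.

In Sect. 3 we give algorithms for $k=2$.

- For $\gamma$-separated inputs with $OPT$ below a constant depending on $\gamma$, a randomized algorithm has cost $O(\sqrt{m\log m}\cdot OPT+m\log m\cdot OPT^2)$ (Theorem 4). Its ratio matches the exponent of Theorem 2 when $OPT\le(m\log m)^{-1/2}$.
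- For all inputs, a deterministic algorithm has cost $O(OPT+\sqrt{m(OPT+1)})$ (Theorem 5).

These combine to the ratio $O(m^{3/4}\sqrt{\log m})$ on all separated inputs. We do not determine the exact exponent for unrestricted inputs with $k=2,3,4$.

## 2 Hardness results

### 2.1 Preliminaries

Let $G_\delta$ join $i$ to $j$ when $|p_i-p_j|\le1+2\delta$. A placement of cost at most $\delta$ has $\mathrm{UDG}(q)\subseteq G_\delta$. If it is feasible, it contains every edge of $G_\delta$ that has an end of degree exactly $k$. We call such edges *forced*. We write $d_i=q_i-p_i$.

The argument of Anari et al. (2016) carries over to every $k$.

**Proposition 1** *$k$-ConMax has an $O(m)$-approximation.*

*Proof* Let $\delta$ be least such that $G_\delta$ is $k$-connected. Then $\delta\le OPT$, and the input has diameter at most $(m-1)(1+2\delta)$. The homothety with center $p_1$ and ratio $1/(1+2\delta)$ is feasible and has cost at most $2(m-1)\delta$. □

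Our reductions start from satisfiability of formulas with the following properties: the variable–clause graph is planar, clauses have two or three literals, and each variable occurs twice with one sign and once with the other. This problem is NP-complete (Dahlhaus et al. 1994). We may assume that the graph is connected. Let $N$ be the size of the formula.

We rephrase it as a *selection problem*: choose one *item* from each *group* so that no two chosen items *conflict*. A variable is a group with one item for each truth value. A clause is a group with one item for each literal, and this item conflicts with the value that falsifies the literal. To *subdivide* a conflict $\{x,y\}$, we replace it by a new group $\{x',y'\}$ and the conflicts $\{x,x'\}$ and $\{y',y\}$. This preserves solvability.

In the reductions, items are edges, and choosing an item means letting that edge break.

A *cluster* consists of $k$ coincident robots. A *reservoir* is a set of clusters that is connected by steps of length at most $0.9$. A *feeler* of a reservoir is a robot within distance $0.9$ of one of its clusters. After fewer than $k$ robots are deleted, what remains of a reservoir and its feelers is connected. Robots that are not in clusters and are not feelers are *main* robots.

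### 2.2 Connectivity five and higher

**Theorem 1** *For every $k\ge5$ and $\varepsilon>0$, it is NP-hard to approximate $k$-ConMax within $m^{1-\varepsilon}$.*

*Proof* We build a long, almost straight spine. Each unsolved copy of the selection problem forces the spine to contract slightly, and these contractions add up.

*Arranging the groups.* Draw the variable–clause graph in the plane and follow the boundary of a thin neighborhood of a spanning tree. This closed curve crosses each non-tree edge twice. Push it in so that it touches each vertex in one angle. At a variable, avoid the angle between the two edges of equal sign. Now open the curve and straighten it into the $x$-axis. All edges leave their vertices upwards and consist of noncrossing arcs above and below the axis. Wherever an edge crosses the axis, subdivide its conflict twice.

We obtain a row of $O(N)$ groups. Each group is *upper* or *lower*, and its items are ordered from left to right. There are two kinds of conflicts:

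- An *arc* joins items of two groups and is drawn on their common side. Arcs do not cross, each item has at most two, and they form a forest on the items.
- A *joint conflict* joins the last item of a group to the first item of the next group. These two items have no other conflict.

Put $M$ copies of this row side by side.

*The spine.* The spine is a sequence of $L$ sites. A site is either a *joint*, which is one robot on the axis, or a *pair* of robots at heights $\pm\sigma$. Each group becomes a run of pairs between two joints, and consecutive groups share a joint. Consecutive pairs are at horizontal distance 1. A joint and the next pair on either side are at horizontal distance $\sqrt{1-\sigma^2}$. Thus each group has two *rails*, which are paths of unit edges between its joints. The rail on the side of the group is *active*.

The items of a group are edges of its active rail, in order. The two items of a joint conflict are the edges at the common joint. Apart from this, items are at least $10k$ sites from each other and from the joints.

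Choose a rational $\sigma\le1/(3L)$ of order $1/L$ such that $\sqrt{1-\sigma^2}$ is rational. Put
$$\eta=\sigma/M,\qquad \delta=M\eta^2/10 .$$
On each active rail, away from the items and joints, move one robot a distance $\eta$ further from the axis. We call it the *bump*. Since $1+2\delta<\sqrt{1+4\sigma^2}$, the only edges of $G_\delta$ between main robots are rail edges and the edges within pairs.

*Feelers.* A *private* feeler of a main robot $v$ lies at distance $1-\sigma$ from $v$, vertically away from the axis (upwards for a joint). In $G_\delta$ it is adjacent to no other main robot. Give each main robot enough feelers to have exactly $k$ neighbors when items are not counted. A joint with a joint conflict gets one feeler fewer.

At each end of an arc, choose an endpoint $a$ of the item. If the item has two arcs, they take its two endpoints in the order in which they are drawn. Let $b$ be the other robot in the pair of $a$. Let $u$ be the rail neighbor of $a$ away from the item. The arc *claims* $a$ and $u$. At one of its two ends it also claims the next $k-5$ robots of the rail beyond $u$.

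Move one feeler of $a$ to distance $1-3\sigma$ from $a$. It is now adjacent to $b$ as well, and we count it as one of the feelers of $b$. As $k\ge5$, every main robot still has a private feeler.

*Reservoirs.* Each arc gets a reservoir that follows it and serves the feelers of its claimed robots. Each face of the diagram formed by the axis and the arcs gets a reservoir, called a *sea*, which serves the other feelers in that face.

To keep reservoirs apart, tilt the feelers of the first and last robot of each claimed stretch towards the stretch, in a direction $(\pm7,\pm24)/25$. This does not change their adjacencies to main robots. Put clusters at height $\pm1.8$ directly beyond the feelers, and continue the arcs as rectilinear curves at heights spaced 10 apart. Reservoirs are then more than $1.2$ from the spine. Robots of different reservoirs, feelers included, are more than $1.2$ apart. In total $m\le M\cdot N^{O(1)}$.

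*A satisfiable formula gives $OPT\le2\eta^2$.* Choose a solution in every copy and discard the chosen items. On each active rail, suppose that the discarded item is to the right of the bump; the other case is symmetric. Put $\tau=1-\sqrt{1-\eta^2}\le\eta^2$. Move the bump left by $\tau$. Move the subsequent robots, up to the left end of the item, left by $2\tau$. All remaining rail edges now have length at most 1. The edges within pairs, at feelers and within reservoirs that we use below had slack at least $\sigma$, so they survive.

Delete fewer than $k$ robots. We show that the rest is connected.

Two seas on opposite sides of an interval of the axis are joined by $k$ disjoint paths through unclaimed pairs. The arcs form a forest and so do not separate the plane. Hence all seas lie in one component.

The reservoir of an arc has $k$ disjoint paths to feelers of seas:

- $k-3$ paths go through the claimed robots other than the two robots $a$, and continue through the other robots of their pairs.
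- Two paths go through the shared feelers and the two robots $b$.
- One of the two items, say $aa'$, was not discarded. The last path goes through $a$, $a'$ and the other robot in the pair of $a'$.

So this reservoir lies in the same component.

Finally, each main robot has at least $k$ neighbors. Each of them is a feeler or has a private feeler. This gives $k$ paths to feelers that share only their first vertex. The placement is therefore feasible.

*An unsatisfiable formula gives $OPT>\delta$.* Suppose that $q$ is feasible and has cost at most $\delta$. Every rail edge that is not an item is forced.

Two conflicting items cannot both be absent. For a joint conflict, the joint would have degree at most $k-1$. For an arc, consider its reservoir, its feelers and its two robots $a$. They would be cut off by the two robots $b$ and the other $k-3$ claimed robots. Hence each copy has a group whose active rail is entirely present.

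Walk from the first joint to the last, taking the active rail in these groups and the inactive rail elsewhere. For an edge $ij$ of the walk, write $p_j-p_i=\ell\,n$ with $|n|=1$. Then
$$\langle n,d_j-d_i\rangle\le1-\ell .$$
The walk passes at least $M$ bumps, so the right sides sum to at most $-2M(\sqrt{1+\eta^2}-1)\le-0.8M\eta^2$. Consecutive directions $n$ differ by at most $3\sigma$. By summation by parts, the left sides sum to at least $-\delta(2+3\sigma L)\ge-3\delta=-0.3M\eta^2$. This is a contradiction.

The two cases differ by a factor $M/20$. This exceeds $m^{1-\varepsilon}$ when $M$ is a sufficiently large power of $N$. □

### 2.3 Biconnectivity

The reduction above needs two forced edges that leave a robot in almost the same direction. For $k=2$ we use instead two nested rings, either of which can carry a load. The load must now come from two directions, so we need $M^2$ copies.

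**Theorem 2** *For every $\varepsilon>0$, it is NP-hard to approximate 2-ConMax within $m^{1/2-\varepsilon}$, even for 1-separated inputs with $OPT\le1/m$.*

*Proof* Subdivide every conflict of the selection problem once. Each occurrence of a literal now has its own group.

*Frames.* Take an axis-parallel rectangle. Cut off its north-east corner by a segment $AB$ of direction $(20,-21)$, with $A$ on the top side. Draw *spokes* of equal length from $A$ in direction $(5,12)$ and from $B$ in direction $(12,5)$. Treat the other three corners symmetrically.

The resulting octagon is the *inner ring*. The *outer ring* is a slightly larger octagon with parallel sides, whose vertices are interior points of the spokes. The far ends of the spokes are the *tips*. From each tip draw a horizontal and a vertical *ray* away from the rectangle. The whole figure is a *frame*.

We use one fixed rational figure at all corners of all frames. Its segments have rational lengths. All angles between consecutive segments at a junction lie between $66^\circ$ and $180^\circ$.

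At each vertex of the inner ring, the two sides and the spoke positively span the plane. So there are positive tensions on the sides and spokes that are in equilibrium at all eight vertices. Indeed, give the four slanted sides tension 1; the values obtained at the two ends of a long side agree by symmetry. The same tensions are in equilibrium on the outer ring and the outer parts of the spokes. At each tip, the spoke is balanced by positive tensions on its two rays. All these tensions are constants.

*Layout.* Each variable and each clause gets a *wide* frame. Each literal gets two *tall* frames, one for each of its occurrences; a spare frame gets no items. Wide frames have disjoint $y$-ranges, and each extends horizontally past all tall frames. Each tall frame extends vertically past all wide frames. The two frames of a literal have $x$-ranges $[x_1,x_3]$ and $[x_2,x_4]$ with $x_1<x_2<x_3<x_4$. Different literals use disjoint $x$-ranges.

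The sides of the rectangles have distinct coordinates, all multiples of a large constant. Then different frames meet only in perpendicular crossings of axis-parallel segments.

Form an $M\times M$ array of translates of this picture and enclose it in a rectangle. A ray ends at the mirror-image tip of the same frame in the next translate, or at the enclosing rectangle. Scale by a constant so that all junctions have integer coordinates, all segments have integer lengths, and all features are far apart. Call the result the *base drawing*.

*Switches.* Consider a wide frame and a literal of its variable or clause. Let $h$ be the top side of its inner ring. Between $x_2$ and $x_3$, it crosses two consecutive vertical lines. They are the left inner side of one frame of the literal and the right inner side of the other. In local coordinates, let the crossings be $x=(0,0)$ and $x'=(w,0)$.

Fix a large constant $t$, much smaller than the spacing of the base drawing. Add the missing sides of the two *boxes* $[0,t]\times[0,t]$ and $[t+1,w]\times[-t,0]$. Consider the unit segments
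$$e=[(t,0),(t+1,0)],\quad f=[(0,t),(0,t+1)],\quad f'=[(w,-t),(w,-t-1)].$$
The segment $e$ is an item of the wide frame. In a variable frame it is the value that falsifies the literal.

If the occurrence represented by the frame containing $f$ has an item in conflict with $e$, then $f$ is that item. In this case we add a *stay* from $(0,t+1)$ westwards to the next vertical line. We treat $f'$ in the same way, with a stay eastwards from $(w,-t-1)$. All groups and conflicts are now represented.

*Robots.* Put robots at unit spacing on all segments. The items of a frame lie on one side of its inner ring. On that side, far from junctions, displace one robot perpendicularly by $\eta=1/m^2$. This is the *bump*. The input is 1-separated and $m\le M^2N^{O(1)}$. Robots that are not consecutive on a segment are more than $1.09$ apart. So $G_\delta$ is the drawn graph for $\eta^2\le\delta\le\eta$. Every edge other than an item has an end of degree 2 and is forced.

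*Deleting a conflict-free set of items leaves a 2-connected graph.* The base drawing has no reflex angle inside the enclosing rectangle. Its bounded faces are therefore convex polygons.

At each switch, remove three segments from the base drawing: $xx'$, the segment from $x$ up to the next crossing, and the segment from $x'$ down to the next crossing. This merges four rectangles into a simple polygon, and different switches use different rectangles. All faces are still bounded by cycles, so this graph is 2-connected.

We add the rest as ears, describing the left half of a switch; the right half is symmetric.

- If $e$ and $f$ are kept, add $xx'$, the vertical segment, the two new sides of the box, and the stay if there is one.
- If $f$ is deleted, add $xx'$, then the path around the box from $(t,0)$ through $(0,t)$ to $x$. Then add the upper part of the vertical segment together with the stay.
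- If $e$ is deleted, add the vertical segment, the other three sides of the box, and the stay if there is one.

This proves the claim. In particular $G_{\eta^2}$ is 2-connected, so $OPT\le2m\eta^2\le1/m$ by the proof of Proposition 1.

*A satisfiable formula gives $OPT\le3\eta^2$.* Discard the chosen items. Slide the robots between each bump and the discarded item along their side, as in Theorem 1. They move by at most $2\eta^2$ in each coordinate. An edge perpendicular to such a movement grows to length at most $1+2\eta^4$. A homothety repairs this at cost $O(m\eta^4)$. Since crossings may move in both coordinates, the total cost is at most $2\sqrt2\,\eta^2+O(m\eta^4)\le3\eta^2$.

*An unsatisfiable formula gives $OPT=\Omega(M\eta^2/N)$.* Let $q$ be feasible with cost $\delta\le\eta/4$. If $e$ and $f$ were both absent, $x$ would be a cut vertex. The same holds for $e$, $f'$ and $x'$. Hence each translate has a frame with a bump whose inner ring is entirely present.

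Consider a straight segment from robot $i$ to robot $j$, with unit direction $n$ and all its edges present. It satisfies
$$\langle n,d_j-d_i\rangle\le0. \tag{1}$$
If it contains a bump, the right side improves to $-\eta^2/4$. The reason is that each of the two edges at the bump has perpendicular extent at least $\eta/2$.

For a frame, let $\Lambda=\sum\langle T_i,d_i\rangle$, summed over its tips $i$. Here $T_i$ is the tension of the spoke times its outward unit direction. Multiply (1) by the tensions and sum over the outer ring and the outer parts of the spokes. By equilibrium only the tips remain, so $\Lambda\le0$. If the inner ring is present and has a bump, the same sum over the inner ring and the whole spokes gives $\Lambda\le-\Omega(\eta^2)$. The total of $\Lambda$ over all frames is therefore at most $-\Omega(M^2\eta^2)$.

Now resolve each $T_i$ along the two rays at $i$. A ray joining two tips has the same tension at both ends, so by (1) it contributes a nonnegative amount to the total. There are $O(NM)$ rays that end at the enclosing rectangle, and each contributes at least $-O(\delta)$. Thus $\delta=\Omega(M\eta^2/N)$.

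The two cases differ by a factor $\Omega(M/N)$. This exceeds $m^{1/2-\varepsilon}$ when $M$ is a sufficiently large power of $N$. □

### 2.4 Connectivity three and four

**Theorem 3** *For $k\in\{3,4\}$ and $\varepsilon>0$, it is NP-hard to approximate $k$-ConMax within $m^{1/2-\varepsilon}$.*

*Proof* Take the robots of Theorem 2 as main robots. Put a reservoir along the boundary of each face, more than $1.1$ from the drawing. Give $k-2$ feelers to each robot of degree 2 and to each end of an item. Give $k-3$ feelers to each other robot of degree 3.

Except at the box corners treated below, feelers are *private*: they are within $0.99$ of their robot and more than $1.05$ from every other main robot. Such positions exist:

- For a robot $v$ on a straight line, use $v+0.96\,n+0.2\,n'$. Here $n'$ points along the line away from the nearest junction, and $n$ is a unit normal. Near a junction, choose a side on which the angle is at least $90^\circ$. Elsewhere either side will do.
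- For the outer end of an item $f$ or $f'$, use the same rule on the side opposite the stay, with $n'$ pointing away from the box.
- Every other junction of degree 3 outside the boxes, and each corner of the enclosing rectangle, has an angle of at least $133^\circ$. Use the point at distance $0.95$ on its bisector.

Along each long segment between two faces that are not boxes, let $2k$ consecutive robots take their feelers from alternate sides.

In each box, choose $k-2$ well-spaced robots in the middle of a new side as *gates*. Gates take their feelers from outside. All other feelers of robots on the box lie inside it. At each corner other than $x$ or $x'$, put $k-2$ feelers at offset $(\pm0.6,\pm0.6)$ inside the box. They are adjacent to the corner and its two neighbors on the box, and these three robots get no other feelers.

The number of robots grows by a constant factor. Robots of degree 2 now have degree exactly $k$, so the same edges are forced. If $e$ and $f$ are both absent, then $x$ and the $k-2$ gates cut off the box. The lower bound of Theorem 2 therefore holds unchanged.

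For a satisfiable formula use the same movement as before. All edges within reservoirs and at feelers that we need have constant slack and survive. Delete fewer than $k$ robots.

The alternating feelers give $k$ disjoint paths between reservoirs of adjacent faces that are not boxes. The two boxes of a switch, together with $e,f,f'$, do not separate the rest of the plane. So these reservoirs lie in one component.

The reservoir of a left box has $k$ disjoint paths to their feelers. One passes through $x$, and $k-2$ pass through the gates. The last uses $f$ if it is kept. Otherwise it uses $e$ and follows $h$ through $x'$. Right boxes are symmetric.

Finally, each main robot has at least $k$ neighbors. Each neighbor is a feeler or leads along the drawing to a private feeler within three steps, and these paths can be chosen disjoint. So the remaining graph is connected. □

## 3 Approximation algorithms for 2-ConMax

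Let $p^*$ be an optimal placement and $G^*=\mathrm{UDG}(p^*)$. An edge $e$ of a 2-connected graph $G$ is *critical* if $G-e$ is not 2-connected. If $G^*\subseteq G$, all critical edges of $G$ belong to $G^*$.

### 3.1 Small movements

We delete noncritical edges at random so that few remain on any straight line. We then solve TopolMax on what is left. The first lemma controls the deletions. The second shows that large tensions can change direction at only a few places.

**Lemma 1** *Let $G$ be 2-connected, with $m$ vertices and bounded degree. Suppose that its noncritical edges are partitioned into sequences. In expected polynomial time we can find a set $F$ of them such that:*

1. *$G-F$ is 2-connected;*
2. *removing $F$ cuts the sequences into blocks whose squared lengths sum to $O(m\log m)$.*

*Proof* Cut each sequence into consecutive triples, leaving at most two edges over.

Let $X$ be a set of noncritical edges, and let $G-X$ have $c\ge2$ components. At least three edges of $X$ leave each component, so $c\le2|X|/3$. Hence every such set $X$ has rank at least $|X|/3$ in the cographic matroid. By the theorem of Rado (1942), we can pick one *representative* from each triple so that deleting all representatives leaves $G$ connected. Matroid intersection finds them. Let $T$ be a spanning tree that avoids them.

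For each vertex $z$ and each pair of components of $T-z$, mark two edges of $G$ joining these components, or all such edges if there are fewer. Two representatives *clash* if they are marked for the same $z$. There are $O(m)$ clashes.

Let $F$ be a set of representatives with no clash. For each $z$, it contains at most one marked edge $e$. So at most one pair of components of $T-z$ loses its connection, and then only because $e$ was the sole edge between them. Since $G-e-z$ is connected, so is $G-F-z$. Thus $G-F$ is 2-connected.

Let $c_e$ be one plus the number of clashes of $e$, and order the representatives by increasing $c_e$. Sample each $e$ independently with probability $\pi_e=1/(2c_e)$, and let $S_e$ be its indicator. Put $e$ into $F$ if it is sampled and no later representative that clashes with it is sampled. Then $\Pr[e\in F]\ge\pi_e/2$.

Fix an interval $J$ of $n$ consecutive representatives in a sequence. Put $c(J)=\sum_{e\in J}c_e$ and $Y=\sum_{e\in J\cap F}1/\pi_e$. Then $\mathbb EY\ge n/2$.

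Let $J_f$ consist of the members of $J$ that precede $f$ in the order by $c_e$ and clash with $f$. Changing $S_f$ changes $Y$ by at most $\mathbf 1_{f\in J}/\pi_f+\sum_{e\in J_f}S_e/\pi_e$. The inequality of Efron and Stein (1981) gives
$$\operatorname{Var}Y\le2\sum_{f\in J}\frac1{\pi_f}+2\sum_f\pi_f\Big(|J_f|^2+\sum_{e\in J_f}\frac1{\pi_e}\Big)\le4c(J)+3\sum_f|J_f|\le7c(J).$$
Here we used $|J_f|\le c_f$, and $\pi_f\le\pi_e$ for $e\in J_f$. By Chebyshev's inequality, $\Pr[J\cap F=\emptyset]\le28c(J)/n^2$.

A representative lies in at most $n$ intervals of length $n$, and $\sum_ec_e=O(m)$. So the expected number of intervals that miss $F$ is $O(m\log m)$. A block of length $b$ contains $\Omega(b^2)-O(b)$ such intervals. This bounds the expected sum of squares, and we repeat the sampling until the sum is at most twice that bound. □

**Lemma 2** *Let a graph be drawn with straight edges of length 1 on points $q_i$; crossings and coincidences are allowed. Let $w_e\ge0$ be tensions and put $f_i=\sum_jw_{ij}(q_i-q_j)$. Suppose that $\sum_i|f_i|\le1$. Then every $w_e\le1$, and*
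$$\sum_vA_v\le\frac\pi2,\qquad\text{where }A_v=\sum_{\{e,e'\}\text{ at }v}w_ew_{e'}\sin^2\angle(e,e').$$

*Proof* Cut the plane by a line that is perpendicular to $e$, crosses it, and avoids the vertices. Sum the components of $f_i$ normal to this line over one side. All crossing edges contribute with the same sign, so $w_e\le1$.

Attach to each $q_i$ a ray of direction $f_i$ and tension $|f_i|$. Now the tensions are in equilibrium everywhere. Choose axes so that no edge or ray is vertical. For each edge or ray $e$, let $g_e$ be its tension times its unit direction towards the right. For a generic vertical line at abscissa $t$, put
$$\Phi(t)=\sum_{e\text{ below }e'}\det(g_{e'},g_e),$$
summed over the edges and rays that meet the line. Overlapping pairs contribute zero.

Let the line pass a vertex or a crossing. By equilibrium, the sum of the $g_e$ through that point does not change. So the terms that involve an edge or ray elsewhere keep their total. Just before the point, each pair converging to it contributes $|\det(g_e,g_{e'})|$. Just after it, each pair leaving it contributes $-|\det(g_e,g_{e'})|$.

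Hence $\Phi$ never increases. At a vertex $v$ it drops by at least $\sum w_ew_{e'}\sin\angle(e,e')$, summed over the pairs at $v$ that lie on the same side of the vertical line. Far to the left and right only rays remain, and their tensions sum to at most 1. So the total drop is at most $1/2$.

Now rotate the axes at random. Two edges at angle $\theta$ lie on the same side with probability $1-\theta/\pi\ge(\sin\theta)/\pi$. Taking expectations proves the lemma. □

Fix $\gamma\le1$ and put $\beta=\gamma/8$ and $\delta_0=\beta^2/50$. On a $\gamma$-separated input, $G_\delta$ has bounded degree for $\delta\le\delta_0$.

Call two edges $uv$ and $vw$ *aligned* at $v$ if $|p_u+p_w-2p_v|\le3\beta$. Since $6\beta<\gamma$, an edge is aligned with at most one other edge at each end. So the edges split into open or closed trails, which we call *strands*.

> **Algorithm 1** (small movements)
> 1. For each distinct 2-connected graph $G=G_\delta$ with $\delta\le\delta_0$, do steps 2 and 3.
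> 2. List the noncritical edges of each strand in order, starting anywhere on a closed strand. Compute $F$ by Lemma 1.
> 3. Compute a 2-approximation for TopolMax on $G-F$, using Theorem 5 of Anari et al. (2016).
> 4. Return the cheapest placement found.

**Theorem 4** *On $\gamma$-separated inputs with $OPT\le\delta_0$, Algorithm 1 runs in expected polynomial time and returns a feasible placement of cost*
$$O\big(\sqrt{m\log m}\cdot OPT+m\log m\cdot OPT^2\big).$$

*Proof* Take $\delta=OPT$. Let $q$ be optimal for TopolMax on $G-F$, with cost $s>0$. This convex program is strictly feasible. Its optimality conditions give tensions $w_e\ge0$, positive only on edges of length exactly 1 in $q$. The forces $f_i=\sum_jw_{ij}(q_i-q_j)$ satisfy
$$\sum_i|f_i|=1,\qquad\langle f_i,p_i-q_i\rangle=s|f_i|.$$
Writing $p_i-q_i=(p_i-p_i^*)+(p_i^*-q_i)$, we get
$$s\le\delta+\sum_{e=ij}w_e\big(\langle q_i-q_j,\,p_i^*-p_j^*\rangle-1\big). \tag{2}$$

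From now on consider only edges with $w_e>0$. Call $ij$ *good* if $|(q_i-q_j)-(p_i-p_j)|\le\beta$, and *bad* otherwise. Let $B$ be the total tension of the bad edges, and $B_v$ that of the bad edges at $v$.

The bracket in (2) is at most $0$ for a critical edge, because that edge lies in $G^*$. It is at most $4\delta$ for every edge, because $|p_i^*-p_j^*|\le1+4\delta$. For a bad edge, put $a=q_i-q_j$ and $b=p_i^*-p_j^*$. Then $|a-b|\ge\beta-2\delta\ge0.9\beta$, and the bracket equals
$$\tfrac12\big(|b|^2-1-|a-b|^2\big)\le\tfrac12\big(9\delta-0.81\beta^2\big)\le-\beta^2/4 .$$

A *run* is a maximal sequence of consecutive good edges on a strand. For a run $S$, let $n_S$ be its number of noncritical edges and $W_S$ its largest tension. Then
$$s\le\delta+4\delta\sum_Sn_SW_S-\beta^2B/4. \tag{3}$$
Runs are disjoint and avoid $F$. Each meets one block of Lemma 1, or at most two on a closed strand. Hence $\sum_Sn_S^2=O(m\log m)$.

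We claim that $\sum_SW_S^2=O(1+B)$. At a vertex $v$, divide the good edges into *classes*: aligned pairs and single edges. For a class, let $\hat w$ be its largest tension and $r$ the sum of its pulls on $v$.

Orient a run, and let $g_e$ be $w_e$ times the direction of $e$ in $q$. Put $g=0$ beyond the ends of an open run. At each vertex, the vector $|g|g$ changes by at most $2\hat w|r|$. Its total variation along the run is at least $W_S^2$. This is clear for an open run. On a closed run the directions sum to zero, so one of them has a nonpositive inner product with that of the heaviest edge. Therefore
$$\sum_SW_S^2\le2\sum_v\ \sum_{\text{classes at }v}\hat w|r| .$$

Let $a,a'$ be the unit directions in $q$, leaving $v$, of two good edges in different classes. Separation gives $|a-a'|\ge\gamma-2\beta\ge\beta$. The edges are not aligned, so $|a+a'|\ge\beta$. The sine of their angle is thus $|a-a'||a+a'|/2\ge\beta^2/2$.

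Let $w_1\le1$ be the largest tension of a good edge at $v$. Let $\Sigma$ be the total tension of the good edges outside its class. Then $w_1\Sigma\le4\beta^{-4}A_v$. The other classes contribute at most $w_1\Sigma$ to the inner sum. By equilibrium, the class of $w_1$ has $|r|\le|f_v|+B_v+\Sigma$. So the inner sum is at most
$$|f_v|+B_v+8\beta^{-4}A_v .$$
Lemma 2 now proves the claim.

By (3) and the Cauchy–Schwarz inequality,
$$s\le\delta+O\big(\delta\sqrt{m\log m}\big)\sqrt{1+B}-\beta^2B/4 .$$
Maximizing the right side over $B\ge0$ gives the theorem. □

### 3.2 Large movements

When robots may travel far, we can rebuild the network region by region. The next lemma lets us borrow a few extra robots while doing so.

**Lemma 3** *Suppose that $m\ge3$ robots and $a$ auxiliary robots have a 2-connected unit disk graph. Then the $m$ robots alone can be made 2-connected by moving each of them $O(a)$.*

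*Proof* Take an auxiliary robot $v$. Collapse the vertical strip of width 2 centered at $v$ onto its middle line, translating the two sides inwards. Do the same with the horizontal strip. No distance increases, every point moves at most 2, and the former neighbors of $v$ become a clique. Replacing a vertex by a clique on its neighbors preserves 2-connectivity as long as three vertices remain. Repeat for each auxiliary robot. □

Let $D\ge1$ satisfy $OPT\le D\le2OPT+1$. If $D\ge m/C$ for a large constant $C$, moving every robot to $p_1$ costs $O(D)$. So assume that $D<m/C$, and put $R=\lceil\sqrt{mD}\rceil$.

Let $G$ join robots that start within distance $3D$. Then $G^*\subseteq G$. Since $G^*$ is connected, we have:

(∗) For $3D\le r\le m$, at least $r/3$ robots start within distance $r$ of any given robot.

*Regions.* Take a grid of cells of side $R$. By (∗), $O(m/R)$ cells are occupied. A cell is *rich* if it contains at least $1000R$ robots. An occupied cell is *poor* if neither it nor any of its eight neighbors is rich.

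Around each poor cell, consider concentric squares with margins between $R/4$ and $R/2$. Their boundaries have $\Omega(R/D)$ disjoint bands of width $12D$, and these bands contain $O(R)$ robots in total. Choose a square $Q$ whose band contains $O(D)$ robots.

Among the robots within $3D$ of $\partial Q$, take a maximal set with pairwise distances above $6D$. Call their positions the *sites* of $Q$. By (∗), each $Q$ has $O(1)$ sites.

Order the squares, and assign each robot to the first square that contains it. The unassigned robots form the *remainder*, which includes all robots of rich cells. A *part* is a component of the subgraph of $G$ induced by the robots assigned to one square, or by the remainder.

An edge of $G$ between two parts crosses some $\partial Q$. Attach it to a site of $Q$ within $9D$ of both its ends. Let $\Gamma$ be the bipartite graph that joins each site in use to the parts of its attached edges. This graph is connected. Each site meets $O(1)$ parts, since distinct parts of one region are more than $3D$ apart. Each part of a square meets $O(1)$ sites.

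*Networks.* A *network* is a multigraph drawn with straight edges. Let $X$ be a part of a square. Put two of its sites in the same *class* if they are connected in $\Gamma-X$. A network is *valid* for $X$ if it is connected, has the sites of $X$ among its nodes, and has no bridge after each class is identified to a point.

**Lemma 4** *Each part $X$ of a square has a valid network with $O(1)$ nodes and edges and with length at most $|X|+O(D)$.*

*Proof* If $X$ has no sites, take a single node. Otherwise form a graph $J$ on $X$ and its sites. It has the edges of $G^*$ inside $X$. For each edge of $G^*$ or $G$ leaving $X$, it also has an edge from the end in $X$ to the attached site. Let $\bar J$ be obtained from $J$ by identifying each class to a point.

Each component of $\Gamma-X$ contains exactly one class and at least one part. Contracting in $G^*$ the robots of each such component gives a spanning subgraph of $\bar J$. So $\bar J$ stays connected after the deletion of any one edge or any one robot of $X$. By Menger's theorem, any two classes are joined by two paths that share no edge and no robot.

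Start with one class. While some class has not been reached, add two such paths from it, each stopped where it first meets the current subgraph. This gives a connected, bridgeless subgraph of $\bar J$ that contains all classes. Let $W$ be the corresponding subgraph of $J$, including all sites of $X$. It has $O(1)$ edges at sites, and $O(1)$ robots of degree above 2, whose degrees are also $O(1)$.

Every component of $J$ contains a site, and $G[X]$ is connected. So adding $O(1)$ edges of $G[X]$ makes $J$ connected. Join the components of $W$ by $O(1)$ paths in this enlarged graph. This creates no bridge after the classes are identified, because $W$ was already connected there.

Place the robots at their positions in $p^*$. The resulting graph has at most $|X|+O(1)$ edges. All have length at most 1, except for $O(1)$ edges of length $O(D)$. Replace each maximal path through robots of degree 2 by a straight edge. □

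We find such a network by listing all multigraphs of this bounded size. For each valid one we minimize the length, up to an additive 1, by convex programming. Projection onto the convex hull of the sites does not increase the length, so all nodes can be kept within $O(R)$ of $X$.

For the remainder, take each cell that contains one of its robots. Draw the boundary of this cell and the boundaries of the squares $Q$ that cross it, with nodes at all corners and crossings. These curves have total length at most $68R$ per cell, and they form a bridgeless network. Each such cell is rich or is next to a rich cell. So every rich cell has enough robots for the curves of itself and its neighbors.

Suppose that a robot $z$ of the remainder is an end of an edge attached to a site of $Q$. Then $z$ lies outside $Q$ and within $3D$ of it. The shortest segment from $z$ to $Q$ either meets the boundary of the cell of $z$, or ends inside that cell, in which case $\partial Q$ crosses the cell. In both cases the site is within $O(D)$ of the curves of this cell. Join it to them by two parallel edges, once for each such site and cell.

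> **Algorithm 2** (large movements)
> 1. For $D=1,2,4,\dots$ below $m/C$, do steps 2–5.
> 2. Build the networks for the parts of squares and for the remainder, and take their union.
> 3. Put two auxiliary robots at each node. Along each edge of length $\ell$, reserve $\max(1,\lceil\ell\rceil)$ equally spaced interior positions.
> 4. Fill the positions of a part's network with its own robots, and those on the remainder's curves with robots of the nearby rich cells. Use auxiliary robots for all positions left over. Move unused robots to the nearest node.
> 5. Remove the auxiliary robots by Lemma 3.
> 6. Return the cheapest feasible placement found, including the one that moves all robots to $p_1$.

A guess $D$ is abandoned if some step fails or a square has more sites than the constant bound above.

**Theorem 5** *On every input, Algorithm 2 runs in polynomial time and returns a feasible placement of cost $O\big(OPT+\sqrt{m(OPT+1)}\big)$.*

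*Proof* Consider a correct guess $D<m/C$. The sites of each part are connected within the network built for that part or for the remainder. Since $\Gamma$ is connected, so is the union of the networks.

The union has no bridge. This is clear for the edges built for the remainder. An edge in the network of a part $X$ lies on a cycle after the classes are identified. Two sites of one class are connected through the other networks, so this cycle lifts to a cycle of the union.

As each node carries two robots, step 4 produces a 2-connected unit disk graph. It moves each real robot by $O(R)$. There are $O(m/R)$ nodes, edges, sites and parts of squares. By Lemma 4, the number of auxiliary robots is therefore $O(mD/R)$. The total cost is $O(R+mD/R)=O(\sqrt{mD})$. □

**Corollary 1** *On $\gamma$-separated inputs, 2-ConMax has a randomized $O(m^{3/4}\sqrt{\log m})$-approximation. The ratio is $O(\sqrt{m\log m})$ if $OPT\le(m\log m)^{-1/2}$, and $O(\sqrt m)$ if $OPT\ge1$. The last bound needs no separation.*

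*Proof* Run both algorithms and the homothety, which covers bounded $m$. Use Theorem 4 when $OPT\le m^{-1/4}(\log m)^{-1/2}$, and Theorem 5 otherwise. □

## 4 Concluding remarks

Reaching a fault-tolerant network quickly is polynomially hard to approximate for every fixed $k\ge2$. For $k\ge5$, uniform shrinking already achieves the best exponent unless $\mathcal P=\mathcal{NP}$. For biconnectivity of separated robots with $OPT\le(m\log m)^{-1/2}$, the best exponent is $1/2$ unless $\mathcal{NP}=\mathcal{ZPP}$.

Several gaps remain. For $k=2$ we have not reached the exponent $1/2$ when $OPT$ lies between $(m\log m)^{-1/2}$ and 1. We have also not reached it for small movements without separation, where strands can branch. For $k=3,4$ the exponent lies between $1/2$ and 1. We conjecture that it is $1/2$ for all of $k=2,3,4$. Finally, the proof of Theorem 1 uses robots that are very close together, and we do not know whether separation permits a sublinear ratio for every fixed $k$.
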